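# Minibatch Gibbs Sampling up to a Sharp Threshold in the Local Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatching makes the cost of a Gibbs update depend on the local maximum energy $L$ of a factor graph instead of its degree. It does not say how many updates are needed, and the general high-temperature conditions that bound this number deteriorate as factors involve more variables. In this paper, we show that $L$ alone decides the worst-case complexity of sampling. There is an absolute constant $L_*\in[1,2e/3]$ with the following properties. Below $L_*$, Gibbs sampling mixes in $O(n\log n)$ steps on every $n$-variable factor graph, whatever its degree, arity and domain size, and an unbiased minibatch sampler mixes in $O(\log n)$ linear-time iterations. Above $L_*$, Gibbs sampling can take exponential time, and no polynomial-time sampler exists unless $\mathrm{NP}=\mathrm{RP}$. The mixing proofs use the minibatch itself to decompose the target into product distributions.

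## 1 Introduction

Gibbs sampling is a standard method for inference on graphical models. The time it needs to produce a sample is the cost of one update multiplied by the number of updates needed to converge. On a large, highly connected factor graph, either quantity can be the obstacle.

De Sa, Chen and Wong [11] addressed the first quantity by subsampling the factors. They identified the *local maximum energy* $L$, the largest total strength of the factors at one variable, as a parameter that governs the batch size. Later work reduced the cost of an update to $O(DL^2)$ for variables with $D$ values [23]. These guarantees are relative: the minibatch chain converges about as fast as plain Gibbs sampling, however fast that is.

It is natural to hope that a small $L$ controls the second quantity too. The classical theory gives this only when each factor involves few variables. If factors involve up to $k$ variables, Dobrushin's condition covers $L<2/(k-1)$, and the best general zero-free region that we know of has size of order $1/\sqrt k$ [4]. Factors that count, pool or check many variables soon fall outside both.

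In this paper, we remove the dependence on $k$ and show that the resulting condition on $L$ cannot be relaxed. Table 1 summarizes the results. We make the following contributions:

- We prove that there is an absolute constant $L_*$, with $1\le L_*\le 2e/3\approx1.81$, below which Gibbs sampling mixes in $O(n\log n)$ steps on **every** factor graph (Theorems 4 and 5).
- We introduce PIN-Gibbs, an unbiased minibatch sampler. In the same range it needs only $O(\Psi\log n)$ factor evaluations per sample, where $\Psi\le nL$ is the total strength of the factors (Theorem 4).
- We prove that above the same constant $L_*$, no algorithm samples in polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 6).

**Table 1.** Guarantees for factor graphs with $n$ variables, domain size $D$, degree $\Delta$ and arity $k$. Hidden constants depend only on the slack in the condition.

| Algorithm | Condition | Cost per sample |
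|---|---|---|
| Gibbs, by Dobrushin's condition | $L<2/(k-1)$ | $O(D\Delta\, n\log n)$ factor evaluations |
| Gibbs, this paper | $L<L_*$ | $O(D\Delta\, n\log n)$ factor evaluations |
| PIN-Gibbs, this paper | $L<L_*$ | $O(\Psi\log n)$ factor evaluations |
| Any algorithm, this paper | $L>L_*$ | superpolynomial worst-case time unless $\mathrm{NP}=\mathrm{RP}$ |

### 1.1 Background and Definitions

A factor graph on $\Omega=\{1,\dots,D\}^n$ consists of a product distribution $\mu=\mu_1\otimes\cdots\otimes\mu_n$ and a finite collection of factors. Each factor $\phi$ depends only on the variables in a nonempty set $S_\phi$, its *scope*. The target distribution is
$$\pi(x)=\frac1Z\,\mu(x)\,e^{\zeta(x)},\qquad \zeta=\sum_\phi\phi .$$
Uniform $\mu$ gives the setting of [11]. A general $\mu$ allows single-variable terms of any strength at no charge. Adding constants to the factors does not change $\pi$, so we assume $0\le\phi\le M_\phi$.

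**Definition 1.** The *local maximum energy* and the *total maximum energy* are
$$L=\max_i\sum_{\phi:\,i\in S_\phi}M_\phi,\qquad \Psi=\sum_\phi M_\phi\le nL .$$
The *degree* $\Delta$ is the largest number of scopes containing one variable, and the *arity* $k$ is the largest size of a scope. We write $\mathcal G(\ell)$ for the class of all factor graphs with $L\le\ell$, with no restriction on $n$, $D$, $\Delta$, $k$ or $\mu$.

The $\mu_i$ may be point masses. Hence $\mathcal G(\ell)$ is closed under *pinning*, that is, conditioning on the values of some variables.

> **Algorithm 1: Gibbs sampling**
>
> Given a state $x$, repeat:
> 1. Choose $i$ uniformly from $\{1,\dots,n\}$.
> 2. Resample $x_i$ with probabilities proportional to $\mu_i(x_i)\exp\big(\sum_{\phi:\,i\in S_\phi}\phi(x)\big)$.

For a function $F$ and a set $A$ of variables, we write $F_A=\mathbf E[F\mid x_A]$. For $f\ge0$, we write $\operatorname{Ent}f=\mathbf E[f\log f]-\mathbf Ef\log\mathbf Ef$. Expectations are under $\pi$ unless we indicate otherwise. The *spectral gap* of a reversible chain is one minus its second-largest eigenvalue. The *mixing time* $t_{\rm mix}(\varepsilon)$ is the number of steps needed to come within total variation distance $\varepsilon$ of $\pi$ from the worst initial state [19].

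### 1.2 Related Work

Poisson minibatches for Gibbs sampling appear in [11]. Zhang and De Sa [23] made the Poisson rates depend on the state, and Zhang, Cooper and De Sa [24] proved a lower bound on the batch size of stateless minibatch Metropolis–Hastings. Our auxiliary variables are those of [23] with the baseline rate set to zero, a value that their convergence theorem excludes. Freezing the variables of the selected factors is in the spirit of Edwards and Sokal [15].

Dobrushin's condition [13] holds when $\sum_{\phi:\,i\in S_\phi}(|S_\phi|-1)M_\phi<2$ for every $i$ [20]. For pairwise models this reaches $L<2$, but a single parity factor on $k$ variables violates it at a strength of order $1/k$. The closest result to ours is due to Barvinok [4]. He proves that $Z$ has no complex zeros when the factors have Lipschitz constant at most $1/(3\Delta\sqrt{k-1})$, and he deduces approximation algorithms for fixed $k$. A Lipschitz factor can have a large range, so his hypothesis and ours are incomparable. For general bounded factors, his requires $L=O(1/\sqrt k)$. Analytic methods face a real obstruction here, since many-body interactions can destroy analyticity at arbitrarily high temperature [14].

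Other routes to fast mixing need more structure. The Holley–Stroock argument [18] allows any arity but loses a factor $e^{\Psi}$. Hierarchy width [12] restricts how the scopes overlap. Spectral independence [3] gives optimal mixing and block factorization of entropy for bounded-degree spin systems with marginals bounded below [10, 5], and a recent preprint [25] removes the degree bound for pairwise systems. To our knowledge, no earlier published result gives optimal mixing from a constant bound on $L$ alone.

Our proofs borrow several ideas. Decomposing a measure through a gradual observation is the method of localization [16, 9], and Lemma 2 is a differential inequality of trickle-down type [2]. Lemma 4 uses the duality between entropy and Brascamp–Lieb inequalities [8] and Gross's device of a moving exponent [17]. The model for a sharp computational threshold is the work of Weitz [22] and Sly [21] on the hard-core model, and we follow Sly in reducing from MAX-CUT through gadgets with multiple phases.

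## 2 PIN-Gibbs

In this section, we present our sampler and bound its spectral gap. A single-site minibatch method consults a factor separately on behalf of each variable in its scope. PIN-Gibbs draws one minibatch for the whole graph. Each sampled factor may pin its variables, and all unpinned variables are redrawn independently.

> **Algorithm 2: PIN-Gibbs (minibatch Gibbs sampling by pinning)**
>
> Given a state $x$, repeat:
> 1. Set $V\leftarrow\emptyset$ and sample a batch size $b\sim\text{Poisson}(\Psi)$.
> 2. Do the following $b$ times: draw a factor $\phi$ with probability $M_\phi/\Psi$, and with probability $\phi(x)/M_\phi$ set $V\leftarrow V\cup S_\phi$.
> 3. For every $i\notin V$, independently resample $x_i\sim\mu_i$.

An iteration evaluates $\Psi$ factors on average, and their expected total arity is $\sum_\phi M_\phi|S_\phi|\le nL$. Suppose that a factor can be evaluated in time linear in its arity, and that alias tables for $(M_\phi)$ and the $\mu_i$ have been built once. Then an iteration takes expected time $O(n+nL)$, independent of $\Delta$, $k$ and $D$.

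To analyze the algorithm, we regard the minibatch as a noisy observation of $x$.

**Definition 2.** Let $x\sim\pi$ and $t\in[0,1]$. Given $x$, draw independent counts $s_\phi\sim\text{Poisson}(t\phi(x))$, and let $V$ be the union of the scopes with $s_\phi>0$. The *observation* at rate $t$ is $Y_t=(s,x_V)$.

**Lemma 1.** *(i) The law of $x$ given $Y_t$ is proportional to $\mu e^{(1-t)\zeta}$, pinned to the observed values $x_V$.*

*(ii) There is a random set $U$, independent of $x$ and with $\mathbf P(i\in U)\le tL$ for all $i$, such that for all $F$ and all $f\ge0$,*
$$\operatorname{Var}\mathbf E[F\mid Y_t]\le\mathbf E_U\operatorname{Var}F_U,\qquad \operatorname{Ent}\mathbf E[f\mid Y_t]\le\mathbf E_U\operatorname{Ent}f_U .$$

*Proof.* The likelihood of $s$ is $e^{-t\zeta(x)}\prod_\phi(t\phi(x))^{s_\phi}/s_\phi!$, and the product depends only on $x_V$. This gives (i). For (ii), draw $\text{Poisson}(tM_\phi)$ candidates for each factor, and keep each candidate with probability $\phi(x)/M_\phi$. Let $U$ be the union of the candidates' scopes. Then $Y_t$ is a function of the candidates, $x_U$ and independent coins, so Jensen's inequality gives both bounds. ∎

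At $t=1$, the law in (i) is the product distribution used in step 3. So Algorithm 2 samples $Y_1$ given $x$ and then $x$ given $Y_1$, which proves the following.

**Theorem 1.** *On every factor graph, PIN-Gibbs is reversible with stationary distribution $\pi$.*

The chain converges quickly if $Y_1$ reveals little about $x$. By Lemma 1, this can fail only if a sparse random set of variables carries much of the information about some function. The next definition measures this effect.

**Definition 3.** A *packing* is a family of weights $w_A\ge0$ on nonempty sets of variables such that $\sum_{A\ni i}w_A\le1$ for all $i$. The *redundancy* $K(\ell)$ is the least $K\in[1,\infty]$ such that
$$\sum_Aw_A\operatorname{Var}F_A\le K\operatorname{Var}F\tag{1}$$
for all graphs in $\mathcal G(\ell)$, all packings and all $F$. The *threshold* is
$$L_*=\sup\{\ell:K(\ell)<\infty\}.$$

The function $K$ is nondecreasing. An observation at a small rate lowers the energy a little, and the information it reveals is bounded by the redundancy itself. Balancing these two effects limits how fast $K$ can grow.

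**Lemma 2.** *We have $K(0)=1$, and for $\ell\le\ell'$,*
$$\frac1{K(\ell')}\ge\frac1{K(\ell)}-(\ell'-\ell).$$
*In particular, $K(\ell)\le1/(1-\ell)$ for $\ell<1$, and $L_*\ge1$.*

**Theorem 2.** *Let $\gamma$ and $\bar\gamma$ be the spectral gaps of Gibbs sampling and PIN-Gibbs. If $L<L_*$, then*
$$n\gamma\ge\bar\gamma\ge\exp\Big(-\int_0^LK(s)\,ds\Big).$$
*For $L<1$, the right side is at least $1-L$.*

## 3 Optimal Mixing Below the Threshold

The usual bound on the mixing time in terms of the spectral gap loses a factor $\log(1/\min_x\pi(x))$, which is typically of order $n$ or more. To avoid this loss, we show that the observation also leaves a constant fraction of the entropy unrevealed.

**Theorem 3.** *For every $\ell<L_*$ there is a finite constant $B$, depending only on $\ell$, such that every graph in $\mathcal G(\ell)$ and every $f\ge0$ satisfy*
$$\operatorname{Ent}f\le B\;\mathbf E\operatorname{Ent}(f\mid Y_1).\tag{2}$$
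*Consequently, for all weights $w_A\ge0$ with $\sum_{A\ni i}w_A\ge1$ for every $i$,*
$$\operatorname{Ent}f\le B\sum_Aw_A\,\mathbf E\operatorname{Ent}(f\mid x_{A^c}).\tag{3}$$
*For $\ell\le1/20$, one can take $B=2$.*

Inequality (3) is the block factorization of entropy of Caputo and Parisi [7]. Here it holds with no bound on the degree or arity, and with no lower bound on the marginals. It yields our main algorithmic result.

**Theorem 4.** *For every $\ell<L_*$ there is a constant $C_\ell$ such that, for every graph in $\mathcal G(\ell)$ and every $\varepsilon\in(0,1)$,*
$$t_{\rm mix}^{\rm Gibbs}(\varepsilon)\le C_\ell\,n\log\frac{2n}\varepsilon,\qquad t_{\rm mix}^{\rm PIN}(\varepsilon)\le C_\ell\log\frac{2n}\varepsilon .$$

The first bound has the optimal order, since $n\log n$ steps are needed even for independent bits. The second says that PIN-Gibbs produces a sample with $O(\Psi\log(n/\varepsilon))$ expected factor evaluations. Under the cost model of Section 2, this takes expected time $O(n\log(n/\varepsilon))$.

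**Proof strategy.** The proof of Lemma 2 uses the self-duality of $L^2$ and does not carry over to entropy. We use a continuation argument instead. Let $B(\ell)$ be the least constant $B\ge1$ for which (2) holds on $\mathcal G(\ell)$. For $p>0$, let $R(\ell,p)\in[0,1]$ be the least $R$ such that
$$\mathbf E_U\operatorname{Ent}f_U\le R\operatorname{Ent}f$$
for all graphs in $\mathcal G(\ell)$, all $f\ge0$, and all random sets $U$ with $\max_i\mathbf P(i\in U)\le p$.

First, bounded redundancy controls marginals in Hellinger distance.

**Lemma 3.** *For every $\ell<L_*$ there is $c_\ell\in(0,\infty)$ such that, for all graphs in $\mathcal G(\ell)$, all packings $w$, and all $f\ge0$ with $\mathbf Ef=1$,*
$$\sum_Aw_A\,\mathbf E\big(1-\sqrt{f_A}\big)^2\le c_\ell\operatorname{Ent}f .$$
*For $\ell<1$, one can take $c_\ell=8/(1-\ell)$.*

Hellinger distance is bounded, so this says much less than a bound on the entropies of the marginals. It is nevertheless enough to make $R$ Lipschitz in the energy, uniformly in $p$.

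**Lemma 4.** *If $0\le s<s'\le\ell<L_*$, then $R(s',p)\le R(s,p)+c_\ell(s'-s)$ for every $p>0$.*

Used alone, this bound becomes trivial once the energy has grown by $1/c_\ell$. The last lemma shows that the accumulated loss can be erased by decreasing $p$.

**Lemma 5.** *(i) If $R(s,p)\le1/2$, then $B(s)\le2^{\lceil s/p\rceil}$.*

*(ii) If $B=B(s)$ is finite, then $R(s,p)\le4B\,p^{1/(2B)}$ for every $p>0$.*

Alternating between Lemmas 4 and 5 reaches any $\ell<L_*$ in a number of rounds that depends only on $\ell$.

**Partition functions.** Let $\pi_s\propto\mu e^{s\zeta}$. Then
$$\log Z=\int_0^1\mathbf E_{\pi_s}\zeta\,ds,\tag{4}$$
and the integrand is nondecreasing with values in $[0,\Psi]$. Draw independent samples from $\pi_{1/m},\pi_{2/m},\dots,\pi_1$, each to total variation accuracy $\varepsilon$, and average their energies. This estimates $\log Z$ with bias at most $\Psi(1/m+\varepsilon)$ and variance at most $\Psi^2/m$. So Theorem 4 gives a fully polynomial randomized approximation scheme (FPRAS) for $Z$ on $\mathcal G(\ell)$, for every $\ell<L_*$.

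**Example: tensor networks.** A tensor network with positive entries is a factor graph with one variable per edge and one factor per vertex, so $\Delta=2$. If the entries of each tensor are within a ratio $1.64$ of one another, then $L\le2\log1.64<1$. Given access to the entries, the contraction therefore has an FPRAS on every graph and at every bond dimension. For general tensors of order $k$, the result of [4] covers ratios $1+O(1/\sqrt k)$.

## 4 Hardness Above the Threshold

So far, $L_*$ is only the point at which our argument stops. We now show that every efficient algorithm stops there. The reason is that a graph with large redundancy can be turned into a graph with distinct phases by adding very little energy.

**Lemma 6.** *Suppose $K(\ell)>\kappa\ge1$. Then for infinitely many $N$ there is a graph $\sigma_N\in\mathcal G(\ell+4/\kappa)$, with $D=2$ and uniform $\mu$, and there are functions $h_1,\dots,h_N$ with disjoint scopes and values in $[-1,1]$, such that the following holds. Under $\sigma_N$, the average $\xi=\frac1N\sum_jh_j$ has a symmetric law. As $N\to\infty$, it converges in distribution to a limit $\xi_\infty$ with $\mathbf E\xi_\infty^2>0$.*

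Lemmas 2 and 6 determine the rate at which $K$ diverges, and an explicit example bounds the threshold from above.

**Theorem 5.** *We have $1\le L_*\le2e/3$, and for every $\ell<L_*$,*
$$\frac1{L_*-\ell}\le K(\ell)\le\frac4{L_*-\ell}.$$

Theorem 2 therefore gives $n\gamma\ge\bar\gamma\ge(1-L/L_*)^4$ whenever $L<L_*$. Since $2e/3<2$, factors of high arity do lower the threshold from its pairwise value, but by at most a factor of two.

**Theorem 6.** *Fix $\ell>L_*$. The following statements hold even for $D=2$ and uniform $\mu$.*

*(i) There are arbitrarily large graphs in $\mathcal G(\ell)$ on which Gibbs sampling has $t_{\rm mix}(1/4)=e^{\Omega(n)}$.*

*(ii) For some $c>0$, approximating $Z$ within a factor $e^{cn}$ is NP-hard on graphs in $\mathcal G(\ell)$ whose degree and arity are bounded by constants depending on $\ell$.*

*(iii) For some $\varepsilon>0$, no polynomial-time algorithm samples from all such graphs within total variation distance $\varepsilon$, unless $\mathrm{NP}=\mathrm{RP}$.*

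## 5 Conclusion

The local maximum energy was introduced to measure the cost of one minibatch update. We have shown that it also determines the worst-case cost of the whole sampling problem. Below a constant $L_*$, every factor graph can be sampled in nearly linear time, and above it the problem is NP-hard.

Two quantitative questions remain open. We characterize $L_*$ and place it in $[1,2e/3]$, but we do not determine its value or the behavior at $L=L_*$. Also, although our spectral gap bounds are explicit, our bound on $C_\ell$ is a tower of exponentials whose height grows as $\ell$ approaches $L_*$.

## A Proofs

We begin with four facts that are used repeatedly.

**Chain rule.** For any observation $Y$,
$$\operatorname{Ent}f=\operatorname{Ent}\mathbf E[f\mid Y]+\mathbf E\operatorname{Ent}(f\mid Y).$$
Refining $Y$ can only decrease the second term. The same statements hold for the variance.

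**Blocks.** Shearer's inequality states that a product distribution satisfies (3) with $B=1$ (see [6]). Its variance version follows by linearization. Since $x$ is a product given $Y_1$, every factor graph satisfies
$$\mathbf E\operatorname{Ent}(f\mid Y_1)\le\sum_Aw_A\,\mathbf E\operatorname{Ent}(f\mid Y_1,x_{A^c})\le\sum_Aw_A\,\mathbf E\operatorname{Ent}(f\mid x_{A^c})\tag{5}$$
for weights as in (3), and likewise for the variance. In particular, (2) implies (3).

**Splitting the observation.** Take $m$ copies of $Y_{1/m}$ that are independent given $x$. Adding their counts produces $Y_1$. As in Lemma 1(i), the law of $x$ given the first $j$ copies is a pinned graph with factors $(1-j/m)\phi$. The next copy is the observation of that graph at rate $1/(m-j)$, so Lemma 1(ii) applies to it with $\mathbf P(i\in U)\le L/m$. For $L>0$, the weights $\frac mL\mathbf P(U=A)$ form a packing. Applying the chain rule $m$ times gives
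$$\mathbf E\operatorname{Var}(F\mid Y_1)\ge\prod_{j=1}^m\Big(1-\frac LmK\Big(\frac{jL}m\Big)\Big)\operatorname{Var}F\qquad\text{if }m\ge LK(L),\tag{6}$$
$$\mathbf E\operatorname{Ent}(f\mid Y_1)\ge\big(1-R(L,L/m)\big)^m\operatorname{Ent}f.\tag{7}$$

**Dual form of redundancy.** For a fixed graph and packing, (1) holds for all $F$ if and only if
$$\operatorname{Var}\Big(\sum_Aw_Ag^A\Big)\le K\sum_Aw_A\operatorname{Var}g^A\tag{8}$$
for all families in which $g^A$ depends only on $x_A$. Indeed, let $G=\sum_Aw_Ag^A$. Then
$$\operatorname{Cov}(F,G)=\sum_Aw_A\operatorname{Cov}(F_A,g^A).$$
Taking $F=G$ and applying Cauchy–Schwarz on the right shows that (1) implies (8). Taking $g^A=F_A$ and applying Cauchy–Schwarz on the left gives the converse.

### Proof of Lemma 2

Under a product distribution, let $F=\sum_TF^{=T}$ be the orthogonal Hoeffding decomposition. Then
$$\sum_Aw_A\operatorname{Var}F_A=\sum_{T\ne\emptyset}\|F^{=T}\|_2^2\sum_{A\supseteq T}w_A\le\operatorname{Var}F,$$
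so $K(0)=1$.

Let $K_n$ be the redundancy restricted to graphs with $n$ variables. A packing has total weight at most $n$, so $K_n\le n$. Fix $0<\delta<1/n$, and put $a=K_n(s+\delta)$ and $b=K_n(s)$.

Take an $n$-variable graph in $\mathcal G(s+\delta)$, and let $Y$ be its observation at rate $\delta/(s+\delta)$. Let $G=\sum_Aw_Ag^A$ be as in (8). Given $Y$, the graph lies in $\mathcal G(s)$, so
$$\mathbf E\operatorname{Var}(G\mid Y)\le b\sum_Aw_A\,\mathbf E\operatorname{Var}(g^A\mid Y)\le b\sum_Aw_A\operatorname{Var}g^A .$$
Lemma 1(ii), together with (1) for the packing $\mathbf P(U=A)/\delta$, gives
$$\operatorname{Var}\mathbf E[G\mid Y]\le\delta a\operatorname{Var}G.$$
Adding the two bounds shows that (8) holds with constant $b/(1-\delta a)$. Hence $a(1-\delta a)\le b$, and
$$\frac1b\le\frac1a+\frac\delta{1-\delta a}\le\frac1a+\frac\delta{1-\delta n}.$$
Sum this over a partition of $[\ell,\ell']$ into steps of length $\delta$, and let $\delta\to0$. We get $1/K_n(\ell')\ge1/K(\ell)-(\ell'-\ell)$. Taking the infimum over $n$ finishes the proof. ∎

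### Proof of Theorem 2

The spectral gap is the minimum ratio of the Dirichlet form to the variance [19]. The Dirichlet form of PIN-Gibbs is $\mathbf E\operatorname{Var}(F\mid Y_1)$, and that of Gibbs sampling is $\frac1n\sum_i\mathbf E\operatorname{Var}(F\mid x_{\{i\}^c})$. The variance version of (5), with singleton blocks, gives $n\gamma\ge\bar\gamma$.

On $[0,L]$, the function $K$ is bounded and monotone. So the product in (6) tends to $\exp(-\int_0^LK)$ as $m\to\infty$. For $L<1$, Lemma 2 gives $\int_0^LK\le-\log(1-L)$. ∎

### Proof of Lemma 3

Choose $\theta>0$ so small that $a=K(\ell+2\theta)$ satisfies $a\theta\le1/2$. For $\ell<1$, Lemma 2 allows $\theta=(1-\ell)/4$. Define
$$g^A=\frac{f_A-1}{f_A+1}\in[-1,1],\qquad G=\sum_Aw_Ag^A,\qquad Q=\sum_Aw_A(g^A)^2 .$$
For $0\le u\le\theta$, the distribution proportional to $\pi e^{uG}$ lies in $\mathcal G(\ell+2\theta)$. Write $\mathbf E_u$ for its expectation, and let $q(u)=\mathbf E_uQ$.

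By (8), both $\operatorname{Var}_uG$ and $\operatorname{Var}_uQ$ are at most $aq(u)$. Therefore $q'(u)=\operatorname{Cov}_u(Q,G)\le aq(u)$, which gives $q(u)\le e^{1/2}q(0)\le2q(0)$. The second derivative of $u\mapsto\log\mathbf Ee^{uG}$ is $\operatorname{Var}_uG\le2aq(0)$, so
$$\log\mathbf Ee^{\theta G}\le\theta\,\mathbf EG+\frac\theta2q(0).$$

Now let
$$T=\sum_Aw_A\,\mathbf E\frac{(f_A-1)^2}{f_A+1}.$$
Then $\mathbf E[fG]-\mathbf EG=T$ and $q(0)\le T$. The variational formula for entropy gives
$$\operatorname{Ent}f\ge\theta\,\mathbf E[fG]-\log\mathbf Ee^{\theta G}\ge\frac\theta2T .$$
Since $(1-\sqrt y)^2\le(y-1)^2/(y+1)$ for $y\ge0$, the lemma holds with $c_\ell=2/\theta$. ∎

### Proof of Lemma 4

Fix $\pi\in\mathcal G(s')$ and a random set $U$ with inclusion probabilities at most $p$. Put $w_A=\mathbf P(U=A)$, where $A$ may be empty.

*Duality.* For a distribution $\sigma$ and $r>0$, the inequality $\sum_Aw_A\operatorname{Ent}_\sigma f_A\le r\operatorname{Ent}_\sigma f$ holds for all $f\ge0$ if and only if
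$$\big(\mathbf E_\sigma e^{G/r}\big)^r\le\prod_A\big(\mathbf E_\sigma e^{g^A}\big)^{w_A},\qquad G=\sum_Aw_Ag^A,\tag{9}$$
holds for all real functions $g^A$ of $x_A$. To see this, use the variational formula for entropy to optimize
$$\mathbf E_\sigma[fG]-\sum_Aw_A\log\mathbf E_\sigma e^{g^A}\le r\operatorname{Ent}_\sigma f$$
either over the $g^A$ or over the probability densities $f$.

Let $r>R(s,p)$, and put $r_0=r+c_\ell(s'-s)$. We must show that $R(s',p)\le r_0$. Since $R\le1$, we may assume $r_0\le1$. We fix the $g^A$ and prove (9) for $\pi$ with exponent $r_0$.

*Observation in continuous time.* Draw $x\sim\pi$ and give each factor a Poisson clock of rate $\phi(x)$. When the clock of $\phi$ rings, reveal $\phi$ and $x_{S_\phi}$. Let $\sigma_t$ be the law of $x$ given the history up to time $t$. As in Lemma 1, $\sigma_t$ is proportional to $\mu e^{(1-t)\zeta}$, pinned to the revealed values.

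The revealed partial assignment is thus a Markov jump process on a finite set. The pair $(\phi,z)$ is revealed at rate $\phi(z)\,\sigma_t(x_{S_\phi}=z)$. At time $T=(s'-s)/s'$, we have $\sigma_T\in\mathcal G(s)$. For $0\le t\le T$, set
$$r_t=r_0-c_\ell s't,\qquad X_t=\big(\mathbf E_{\sigma_t}e^{G/r_t}\big)^{r_t},$$
so that $r_T=r$.

*The process $X_t$ is a submartingale.* Let $f=e^{G/r_t}/\mathbf E_{\sigma_t}e^{G/r_t}$. In this step, all expectations are under $\sigma_t$. The drift of $X_t$, divided by $X_t$, has three parts.

- The moving exponent contributes $c_\ell s'\operatorname{Ent}f$, because $\partial_r\big(r\log\mathbf Ee^{G/r}\big)=-\operatorname{Ent}f$ at $r=r_t$.
- The change in $\sigma_t$ between jumps contributes $-r_t\operatorname{Cov}(f,\zeta)=-r_t\sum_\phi\mathbf E[\phi\,(f_{S_\phi}-1)]$.
- Revealing $(\phi,z)$ multiplies $X_t$ by $f_{S_\phi}(z)^{r_t}$, so the jumps contribute $\sum_\phi\mathbf E[\phi\,(f_{S_\phi}^{r_t}-1)]$.

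With $\psi_r(y)=1-r+ry-y^r$, the three parts add up to
$$c_\ell s'\operatorname{Ent}f-\sum_\phi\mathbf E\big[\phi\,\psi_{r_t}(f_{S_\phi})\big].\tag{10}$$
For $r\in[0,1]$ and $y>0$, the AM–GM inequality gives $\psi_r(y)\ge0$. It also gives
$$\psi_r(y)\le\psi_r(y)+\psi_{1-r}(y)=1+y-y^r-y^{1-r}\le(1-\sqrt y)^2 .$$
So the sum in (10) is at most $\sum_\phi M_\phi\,\mathbf E(1-\sqrt{f_{S_\phi}})^2$. Placing weight $M_\phi/s'$ on each scope $S_\phi$ gives a packing, and $\sigma_t\in\mathcal G(\ell)$. By Lemma 3, the drift (10) is nonnegative.

*Conclusion.* We apply in turn the submartingale property, inequality (9) for $\sigma_T\in\mathcal G(s)$, and Hölder's inequality with $\sum_Aw_A=1$ and $\mathbf E\sigma_T=\pi$:
$$X_0\le\mathbf EX_T\le\mathbf E\prod_A\big(\mathbf E_{\sigma_T}e^{g^A}\big)^{w_A}\le\prod_A\big(\mathbf E_\pi e^{g^A}\big)^{w_A}.$$
This is (9) for $\pi$ with exponent $r_0$. Letting $r$ decrease to $R(s,p)$ proves the lemma. ∎

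### Proof of Lemma 5

Part (i) follows from (7) with $m=\lceil s/p\rceil$, since $R$ is nondecreasing in both arguments. The case $L=0$ is trivial.

For (ii), fix a graph in $\mathcal G(s)$ and $f\ge0$, and write $e(A)=\operatorname{Ent}f_A$. For any sets $U$ and $U'$, the two blocks $(U\setminus U')^c$ and $(U'\setminus U)^c$ cover all the variables. Pin $x_{U\cap U'}$, apply (3) to $f_{U\cup U'}$ with these two blocks, and average over the pinned values. By the chain rule,
$$e(U\cup U')-e(U\cap U')\le B\,\big[2e(U\cup U')-e(U)-e(U')\big].$$
With $\beta=1/(2B)$, this reads
$$\tfrac12\big(e(U)+e(U')\big)\le(1-\beta)\,e(U\cup U')+\beta\,e(U\cap U').$$

Now let $U$ and $U'$ be independent copies of a random set with inclusion probabilities at most $p$. Their union and intersection have inclusion probabilities at most $2p$ and $p^2$. Write $R_n(p)$ for $R(s,p)$ restricted to graphs with $n$ variables. We obtain
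$$R_n(p)\le(1-\beta)R_n(2p)+\beta R_n(p^2).$$

The set $U$ is nonempty with probability at most $np$, so $R_n(p)\le\min(1,np)$. Hence $J=\sup_{p>0}R_n(p)/p^\beta$ is finite. If $p^\beta\le\beta/2$, then the recursion and the bound $2^\beta\le1+\beta$ give
$$\frac{R_n(p)}{p^\beta}\le J\big[(1-\beta)2^\beta+\beta p^\beta\big]\le J\Big(1-\frac{\beta^2}2\Big).$$
For all other $p$, we have $R_n(p)/p^\beta\le2/\beta$. Therefore $J\le2/\beta=4B$, for every $n$. ∎

### Proof of Theorem 3

We have $B(0)=1$. Suppose that $B(s)$ is finite for some $s<\ell$. By Lemma 5(ii), there is $p>0$ with $R(s,p)\le1/4$. Let $s'=\min\{\ell,\,s+1/(4c_\ell)\}$. Lemma 4 gives $R(s',p)\le1/2$, so $B(s')$ is finite by Lemma 5(i). After $\lceil4c_\ell\ell\rceil$ rounds, we conclude that $B(\ell)$ is finite. This proves (2), and (5) gives (3).

For the last claim, apply Shearer's inequality with the weights $\mathbf P(U^c=A)/(1-p)$ to get $R(0,p)\le p$. For $\ell=1/20$, Lemmas 3 and 4 then give
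$$R(\ell,\ell)\le\ell+\frac{8\ell}{1-\ell}<\frac12 .$$
Lemma 5(i) yields $B(\ell)\le2$. ∎

### Proof of Theorem 4

Let $f$ be the density of the current state with respect to $\pi$. A step of PIN-Gibbs replaces $f$ by $\mathbf E[\mathbf E[f\mid Y_1]\mid x]$. By (2) and Jensen's inequality, it multiplies the entropy by at most $1-1/B$. A Gibbs step replaces $f$ by $\frac1n\sum_if_{\{i\}^c}$. By (3) and convexity, it multiplies the entropy by at most $1-1/(Bn)$.

To start from an arbitrary state, we wait until every variable has been resampled. Note that $\mu\le e^{\Psi}\pi\le e^{nL}\pi$.

For Gibbs sampling, every variable is chosen within $\lceil n\log(2n/\varepsilon)\rceil$ steps, except with probability at most $\varepsilon/2$. Condition on any such sequence of choices. Whatever the past, the last update of variable $i$ produces the value $y_i$ with probability at most $e^L\mu_i(y_i)$. So the resulting law is at most $e^{nL}\mu\le e^{2nL}\pi$, and its relative entropy is at most $2nL$.

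For PIN-Gibbs, each step resamples a given variable with conditional probability at least $e^{-L}$. So every variable is resampled within $t_0=\lceil e^L\log(2n/\varepsilon)\rceil$ steps, except with probability at most $\varepsilon/2$. Draw the fresh values in advance, as $t_0$ independent samples from $\mu$. On the good event, each final coordinate equals the corresponding coordinate of one of these samples. The law conditioned on that event is therefore at most $2t_0^n\mu$, and its relative entropy is at most $\log2+n\log t_0+nL$.

In both cases, the logarithm of the entropy bound is $O_\ell(\log(2n/\varepsilon))$. The contraction estimates bring the entropy below $\varepsilon^2/2$ within the stated number of steps. Pinsker's inequality then bounds the total variation distance on the good event by $\varepsilon/2$. ∎

### Proof of Lemma 6

We use the following fact here and in the proof of Theorem 6. Let $u^1,\dots,u^N$ be independent copies of a bounded, centered random vector whose covariance has an eigenvalue $\lambda>1/\beta$, where $\beta>0$. Let $\bar u$ be their average. Then there is $\eta>0$, independent of $N$, such that after reweighting by $\exp(\beta N|\bar u|^2/2)$,
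$$\mathbf P(|\bar u|\le\eta)\le e^{-\eta N}.\tag{11}$$

To prove this, let $v$ be a unit eigenvector for $\lambda$. For every real $t$, we have $\beta|\bar u|^2/2\ge t\langle v,\bar u\rangle-t^2/(2\beta)$. Also, $\log\mathbf Ee^{t\langle v,u^1\rangle}=\lambda t^2/2+O(t^3)$. Choosing a small $t\neq0$ shows that the normalizing constant is at least $e^{cN}$ for some $c>0$. So the probability in (11) is at most $\exp(N(\beta\eta^2/2-c))$, and a small $\eta$ suffices.

*Step 1: bits.* Since $K(\ell)>\kappa$, some graph in $\mathcal G(\ell)$ has a packing $w$ and functions $g^A$ with
$$\operatorname{Var}\Big(\sum_Aw_Ag^A\Big)>\kappa\sum_Aw_A\operatorname{Var}g^A .$$
The inequality is strict, so we may assume that the $\mu_i$ have dyadic probabilities. Write each variable as a function of its own block of fair bits, and replace each scope and each set $A$ by the corresponding set of bits. This preserves the local energy and the packing, so we may assume that $D=2$ and $\mu$ is uniform.

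Discard the sets with $\operatorname{Var}g^A=0$. Let $\Gamma$ be the correlation matrix of the remaining $g^A$, and let $W=\operatorname{diag}(w_A)$. Testing against the vector with entries $\sqrt{w_A\operatorname{Var}g^A}$ shows that $W^{1/2}\Gamma W^{1/2}$ has an eigenvalue greater than $\kappa$.

*Step 2: bounded symmetric functions.* Take $2r$ independent copies $x^1,y^1,\dots,x^r,y^r$ of the graph, and define
$$h^A=\operatorname{sign}\sum_{j=1}^r\big(g^A(x^j)-g^A(y^j)\big)\in\{-1,0,1\}.$$
The vector $h=(h^A)$ has the same law as $-h$, and the weights $w_A$ on the scopes of the $h^A$ still form a packing.

By the central limit theorem and the arcsine formula for Gaussian signs, the covariance of $h$ tends to $\arcsin[\Gamma]/\arcsin1$ as $r\to\infty$, where the arcsine is applied entrywise. The Taylor coefficients of arcsine are nonnegative, so the Schur product theorem gives $\arcsin[\Gamma]\succeq\Gamma$. Since $\arcsin1<2$, we can fix $r$ such that the covariance of $u=W^{1/2}h$ has an eigenvalue greater than $\kappa/2$.

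*Step 3: phases.* Let $\beta=2/\kappa$. Define $\sigma_N$ by taking $N$ independent copies of the graph from Step 2 and adding the energy
$$\frac{\beta N}2|\bar u|^2=\sum_A\sum_{j,j'=1}^N\frac{\beta w_A}{2N}\,h^A_j\,h^A_{j'} .$$
Up to an additive constant, each summand is a factor of range at most $\beta w_A/N$. Each copy occurs in at most $2N$ ordered pairs. So the local energy grows by at most $2\beta=4/\kappa$.

The added energy is even, so each average $\xi^A=\frac1N\sum_jh_j^A$ has a symmetric law under $\sigma_N$. By (11), $\mathbf E|\bar u|^2=\sum_Aw_A\mathbf E(\xi^A)^2$ stays bounded away from zero. Hence, for some $A$, the same is true of $\mathbf E(\xi^A)^2$ along a subsequence. Take $h_j=h_j^A$, and pass to a further subsequence along which $\xi^A$ converges in distribution. ∎

### Proof of Theorem 5

Lemma 2 gives $L_*\ge1$. For the upper bound, fix $\ell>2e/3$. On $\{0,1\}^n$, take $\mu_i(x_i)\propto e^{\theta x_i}$. For every set $S$ of $k$ variables, include the factor
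$$\phi_S(x)=\ell\binom{n-1}{k-1}^{-1}\mathbf 1\Big[\sum_{i\in S}x_i\notin\{1,2\}\Big].$$
This graph lies in $\mathcal G(\ell)$. For fixed $k$, a state with $yn$ ones has energy $\frac{\ell n}kq(y)+O(1)$, where $q(y)=\mathbf P(\text{Binomial}(k,y)\notin\{1,2\})$. Therefore
$$P_n(\theta)=\frac1n\log\sum_xe^{\theta\sum_ix_i+\zeta(x)}\longrightarrow P(\theta)=\max_{0\le y\le1}\big[\theta y+\chi(y)\big],$$
where $\chi(y)=\frac\ell kq(y)-y\log y-(1-y)\log(1-y)$.

As $k\to\infty$, the function $\lambda\mapsto q(\lambda/k)$ converges, together with its derivatives, to $1-e^{-\lambda}(\lambda+\lambda^2/2)$. The limit has second derivative $3/(2e)$ at $\lambda=1$. So
$$\frac{\chi''(1/k)}k\longrightarrow\frac{3\ell}{2e}-1>0 .$$
Fix $k$ so that $\chi$ is not concave. Then $\theta y+\chi(y)$ has two distinct maximizers for some $\theta$, and $P$ is not differentiable there.

On the other hand, (8) gives $0\le P_n''=\frac1n\operatorname{Var}\sum_ix_i\le K(\ell)/4$. If $K(\ell)$ were finite, then $P$ would be differentiable. So $K(\ell)=\infty$, and $L_*\le2e/3$.

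Now let $\ell<L_*$. By Lemma 2, $K(\ell')$ is finite for every $\ell'<\ell+1/K(\ell)$. This gives $K(\ell)\ge1/(L_*-\ell)$.

The upper bound on $K(\ell)$ is immediate if $K(\ell)=1$. Otherwise, take $1\le\kappa<K(\ell)$. In the graphs of Lemma 6, $\operatorname{Var}\sum_jh_j$ has order $N^2$, while $\sum_j\operatorname{Var}h_j\le N$. By (8), $K(\ell+4/\kappa)=\infty$, so $L_*\le\ell+4/\kappa$. Let $\kappa$ increase to $K(\ell)$. ∎

### Proof of Theorem 6

Choose $\ell_0\in(L_*,\ell)$, so that $K(\ell_0)=\infty$. Apply Lemma 6 with $\kappa$ so large that $\ell_1=\ell_0+4/\kappa<\ell$. This gives gadgets $\sigma_N\in\mathcal G(\ell_1)$ with averages $\xi$.

*(i) Slow mixing.* Fix $J>1/\mathbf E\xi_\infty^2$. Then fix $N$ so large that $J\,\mathbf E\xi^2>1$ and $\ell_1+2J/N\le\ell$. Take $\nu$ copies of $\sigma_N$, let $\bar\xi$ be the mean of their averages, and add the energy $J\nu\bar\xi^2/2$. Expanded as in Step 3 above, this raises the local energy by at most $2J/N$.

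The law of $\bar\xi$ is symmetric, and (11) gives $\mathbf P(|\bar\xi|\le\eta)\le e^{-\eta\nu}$. A Gibbs update changes $\bar\xi$ by at most $2/\nu$. So for large $\nu$, the function $\mathbf 1[\bar\xi>0]$ has Dirichlet form at most $e^{-\eta\nu}$, while its variance tends to $1/4$. Since $n$ is proportional to $\nu$, we get $\gamma=e^{-\Omega(n)}$. The claim follows from $t_{\rm mix}(1/4)\ge(1/\gamma-1)\log2$ [19].

*(ii) Counting.* MAX-CUT is APX-hard on graphs of maximum degree 3 [1]. Thus, for some $\varepsilon_0>0$, it is NP-hard to approximate the maximum cut of such a graph $H$, with $\nu$ vertices, within $\varepsilon_0\nu$. Define
$$Q(y)=-\sum_{vv'\in E(H)}y_vy_{v'},\qquad Q^*=\max_{y\in\{\pm1\}^\nu}Q(y)=2\operatorname{maxcut}(H)-|E(H)| .$$

Place a copy of $\sigma_N$ at each vertex $v$, with average $\xi_v$, and add the energy $JQ((\xi_v)_v)$. We will choose $J$ and $N$ independently of $H$. Each edge contributes $N^2$ factors of range at most $2J/N^2$, and a variable lies in at most $3N$ of these factors. So the local energy is at most $\ell_1+6J/N$. Up to fixed multiples of $\nu$ and $|E(H)|$, the logarithm of the partition function equals
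$$\Lambda=\log\mathbf E\,e^{JQ((\xi_v)_v)},$$
where the expectation is over independent gadgets.

Let $a\in(0,1]$ be the largest point of the support of $\xi_\infty$. On $[-1,1]^\nu$, we have $|Q(y)-Q(y')|\le3\sum_v|y_v-y'_v|$. By multilinearity, the maximum of $Q$ on $[-a,a]^\nu$ is $a^2Q^*$.

For an upper bound on $\Lambda$, compare $(\xi_v)$ with its coordinatewise truncation to $[-a,a]$. For a lower bound, compare it with $a$ times an optimal sign vector, and use the symmetry of $\xi$. This gives
$$\nu\log\mathbf Ee^{-3J|\xi-a|}\;\le\;\Lambda-Ja^2Q^*\;\le\;\nu\log\mathbf Ee^{3J(|\xi|-a)_+}.$$

Since $a$ lies in the support of $\xi_\infty$, we have $J^{-1}\log\mathbf Ee^{-3J|\xi_\infty-a|}\to0$ as $J\to\infty$. Also, $|\xi_\infty|\le a$ almost surely. By convergence in distribution, we can choose first $J$ and then $N$ such that $\ell_1+6J/N\le\ell$ and
$$|\Lambda-Ja^2Q^*|\le\varepsilon_0Ja^2\nu\qquad\text{for every }H.$$

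An estimate of $\Lambda$ within $\varepsilon_0Ja^2\nu$ now determines $Q^*$ within $2\varepsilon_0\nu$, and hence the maximum cut within $\varepsilon_0\nu$. The factor graph has $n=O(\nu)$ variables, bounded degree and bounded arity, and it is built from finitely many fixed tables. Rounding their entries down to rationals changes $\log Z$ by an arbitrarily small multiple of $\nu$. This proves (ii).

*(iii) Sampling.* Suppose that such a sampler exists, and use it in the estimator based on (4). Since $\Psi\le\ell n$, a small enough constant $\varepsilon$ and a large enough constant $m$ give $\log Z$ within $cn$ with probability at least $3/4$. By (ii), $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎
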